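# A modified proximal algorithm that adapts to an unknown norm, with a nearly cubic rate for the lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal methods are designed for a norm, fixed in advance, in which the loss is smooth. We show that this norm need not be known when the feasible set is an $\ell_1$ ball in $\mathbb R^d$, or the ball of any norm that embeds in $L_1$. For each such ball we construct a single deterministic first-order algorithm with the following property. For every norm of smoothness and every $0\le s\le3$, it matches any worst-case rate $N^{-s}$ attained by deterministic methods designed for that norm, up to a factor polylogarithmic in $d$ and $N$. Here $N$ counts oracle calls; other computation is not counted. The proof rests on an online selection of points from nested convex sets whose increments have polylogarithmically bounded sums for all choices of signs. For the lasso and the $Q$-lasso we obtain the rate $N^{-3}$, up to logarithms, in terms of the largest column norm of the matrix instead of its spectral norm. A viscosity version converges to the solution selected by a given contraction.

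**Keywords:** lasso; $Q$-lasso; proximal method; universal method; absolutely summing operator; variational inequality

## 1 Introduction

Given an $m\times d$ matrix $A$, a vector $b\in\mathbb R^m$ and a radius $t>0$, the lasso [1] is the problem

$$\min_{\|x\|_1\le t}\ \frac12\|Ax-b\|_2^2. \tag{1.1}$$

If the measurements are only known to lie in a nonempty closed convex set $Q\subset\mathbb R^m$, one is led to the $Q$-lasso [2]

$$\min_{x\in\mathbb R^d}\ \frac12\|(I-P_Q)Ax\|_2^2+\gamma\|x\|_1, \tag{1.2}$$

where $\gamma>0$ and $P_Q$ is the metric projection. The choice $Q=\{b\}$ gives the penalized lasso.

Both problems minimize a sum $f+g$ with $f$ smooth, and the proximal-gradient algorithm was applied to them in [2, 3]. Tian and Gong [4] combined it with Moudafi's viscosity method [5]:

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_ng}\bigl(x_n-\lambda_n\nabla f(x_n)\bigr). \tag{1.3}$$

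They proved strong convergence to the solution selected by the contraction $h$, for step sizes up to $2/\|A\|_2^2$.

This analysis retains only one number from the smoothness of $f$. In both problems we actually have

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac12\|A(y-x)\|_2^2. \tag{1.4}$$

On the unit $\ell_1$ ball, the seminorm $\|A\cdot\|_2$ is bounded by the largest column norm $a$, which can be $\sqrt d$ times smaller than $\|A\|_2$. However, a method that only evaluates $f$ and $\nabla f$ is not given this seminorm. This suggests a general question: *can one algorithm be as fast, for every norm of smoothness, as the best algorithm designed for that norm?*

For (1.1), classical acceleration gives the errors $O(\|A\|_2^2t^2/N^2)$ [6] and $O(a^2t^2\log(2d)/N^2)$ [7] after $N$ steps. Guzmán [8] asked whether a mismatch between the ball and the norm of smoothness allows faster rates. Recently, Ouyang [9] obtained a cubic rate for quadratics on the $\ell_1$ ball. Martínez-Rubio, Bullins, Guzmán and Molina [10, 11] settled the problem, up to logarithms, for $\ell_p$ balls and a known $\ell_q$ norm; see also [12]. For (1.1), the bounds of [9, 11] involve $\|A\|_2$. Karmarkar, O'Carroll and Sidford [13] reach the rate $N^{-3/2}$, up to logarithms, for bilinear games under a bound on column norms, using products with $A$ and $A^T$.

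On the side of adaptivity, the universal methods of Lan [14] and Nesterov [15] adapt to the constant and the exponent of smoothness in a fixed norm. A given finite family of norms is treated in [16]. The Frank–Wolfe method needs no norm, but its rate is $O(1/N)$ [17].

In this paper we answer the question for balls $K\subset\mathbb R^d$ of norms that embed in $L_1$, for polynomial rates up to the cubic one, and up to logarithmic factors. Fix any seminorm of smoothness, and let $\mathcal R_k$ be the least worst-case error of deterministic methods that know it and make fewer than $k$ oracle calls. Our algorithm does not know the seminorm, and its error after $N$ calls is at most

$$C\log^9(2d)\log^8(2N)\max_{1\le k\le N}\Bigl(\frac kN\Bigr)^3\mathcal R_k. \tag{1.5}$$

The same algorithm satisfies an analogous bound for Hölder smooth and nonsmooth functions (Theorem 3.7).

We replace the anchor $h(x_n)$ in (1.3) by an average $z_n$ of entropic proximal points, and the proximal-gradient step by a level step. The main new fact is that $z_n$ can be chosen online in any nested convex subsets of $K$ so that *every* signed sum $\sum\pm(z_n-z_{n-1})$ lies in a polylogarithmic multiple of $K$ (Theorem 3.3). This bounds the movement of the anchor in all seminorms at once, through their absolutely summing norms. For (1.4), Grothendieck's theorem then gives the rate $a^2t^2/N^3$ up to logarithms.

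Several ingredients come from earlier work. The reduction of optimization to the movement of a selector is the approach of [10, 11], and our outer iteration is of the accelerated level type [14]. Our Gaussian estimate adapts the analysis of the Steiner point in [18]. Learning a matrix in the local norms of the entropy appears in [13]. The online construction of a matrix with bounded diagonal is closely related to the online factorization of Nikolov, Tang and Ullman [19], which suggested our passage from an average bound to a uniform one. The oracle lower bounds follow [20, 21].

## 2 Preliminaries

The letters $C,c$ denote positive absolute constants. For a positive semidefinite matrix $H$ we write $\|x\|_H=\langle x,Hx\rangle^{1/2}$, and $\operatorname{diag}H$ is the vector of its diagonal entries. The restriction of $x$ to a set $J$ of coordinates is $x_J$; it is extended by zeros when needed.

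**Definition 2.1** A set $K\subset\mathbb R^d$ is an *admissible ball* if it is the unit ball of a norm $\|\cdot\|_K$ such that $(\mathbb R^d,\|\cdot\|_K)$ is linearly isometric to a subspace of $L_1$. For a seminorm $\nu$ on $\mathbb R^d$, put

$$\pi_N(\nu)=\max\Bigl\{\sum_{n=1}^N\nu(v_n):\ \sum_{n=1}^N\epsilon_nv_n\in K\ \text{ for all }\epsilon\in\{\pm1\}^N\Bigr\}.$$

Admissible balls include the $\ell_p$ balls of any radius for $1\le p\le2$, and the balls of the group lasso and fused lasso norms. The number $\pi_N(\nu)$ is the absolutely summing norm of the identity, computed with $N$ vectors. It is nondecreasing in $N$. Expanding in the standard basis $(e_i)$ gives

$$\pi_N(\nu)\le\sum_{i=1}^d\nu(e_i)\max_{x\in K}|x_i|. \tag{2.1}$$

**Definition 2.2** For $1\le\kappa\le2$, let $\mathcal F(\nu,\kappa)$ be the class of convex functions $f:\mathbb R^d\to\mathbb R$ such that

$$f(y)\le f(x)+\langle\xi,y-x\rangle+\nu(y-x)^\kappa,\qquad x,y\in\mathbb R^d,\ \xi\in\partial f(x).$$

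An *oracle call* at $x$ returns $f(x)$ and a subgradient $f'(x)$. For $k\ge1$, let $\mathcal R_k(\nu,\kappa)$ be the infimum of

$$\sup_{f\in\mathcal F(\nu,\kappa)}\Bigl(f(\hat x)-\min_Kf\Bigr)$$

over deterministic methods that know $K,\nu,\kappa$ and return $\hat x\in K$ after fewer than $k$ calls.

The smoothness constant is absorbed in $\nu$. The case $\kappa=2$ corresponds to Lipschitz gradients, and $\kappa=1$ includes Lipschitz functions.

Let $\Delta$ be the probability simplex in $\mathbb R^D$. The relative entropy $\operatorname{KL}(u\|z)=\sum_iu_i\log(u_i/z_i)$ is jointly convex on $\Delta\times\Delta$, and

$$\|\sqrt u-\sqrt z\|_2^2\le \operatorname{KL}(u\|z),\qquad \langle\theta,u\rangle-\operatorname{KL}(u\|z)\le\log\sum_iz_ie^{\theta_i}. \tag{2.2}$$

For a nonempty closed convex set $V\subset\Delta$, define

$$\psi_V(\theta)=\max_{u\in V}\Bigl\{\langle\theta,u\rangle-\sum_iu_i\log u_i\Bigr\}.$$

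The unique maximizer $p_V(\theta)$ is the *entropic proximal point*. The function $\psi_V$ is continuously differentiable, with gradient $p_V$.

**Lemma 2.3** [22] *For every $u\in V$,*

$$\langle\theta,u\rangle-\sum_iu_i\log u_i\le\psi_V(\theta)-\operatorname{KL}\bigl(u\|p_V(\theta)\bigr).$$

**Lemma 2.4** [23] *If $K\subset\mathbb R^d$ is an admissible ball, there is a linear map $E:\mathbb R^d\to\mathbb R^{d'}$, with $d'\le Cd\log(2d)$, such that $\frac12\|x\|_K\le\|Ex\|_1\le\|x\|_K$ for all $x$.*

**Lemma 2.5** (Grothendieck's theorem, see [24]) *For every matrix $A$ and all vectors $v_1,\dots,v_N$,*

$$\sum_n\|Av_n\|_2\le2\max_i\|Ae_i\|_2\,\max_{\epsilon\in\{\pm1\}^N}\Bigl\|\sum_n\epsilon_nv_n\Bigr\|_1.$$

**Lemma 2.6** [25] *If $P$ is an orthogonal projection of rank $j\ge1$ in $\mathbb R^n$, there is a set $T$ of at least $j/7$ indices such that the principal submatrix satisfies $P_{TT}\succeq\frac{j}{4n}I$.*

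Indeed, the restricted invertibility theorem of [25] gives at least $\lfloor j/4\rfloor$ such indices. For $j<4$ one takes a largest diagonal entry.

**Lemma 2.7** *Let $Y$ be an $n\times s$ matrix whose rows have Euclidean norm at most $r$. There is a set of at least $s/2$ coordinates on which every choice of signs extends to some $\epsilon\in\{\pm1\}^s$ with $\|Y\epsilon\|_\infty\le r\sqrt{2\log(8n)}$.*

*Proof* By Hoeffding's inequality, at least $\frac342^s$ sign vectors satisfy the bound. This number exceeds $\sum_{i<s/2}\binom si$, so the Sauer–Shelah lemma [26] applies. □

## 3 Rates and strong convergence of the proximal algorithm

Let $K$ be an admissible ball, and consider

$$\min_{x\in K}F(x):=f(x)+g(x). \tag{3.1}$$

The convex function $f:\mathbb R^d\to\mathbb R$ is given by an oracle. The function $g$ is known, proper, lower semicontinuous and convex, and is finite somewhere on $K$. We denote the minimum by $F^*$ and the solution set by $S$.

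We first construct anchors in the simplex. Let $\mathcal M$ be the set of positive semidefinite $D\times D$ matrices with diagonal entries at most one. For $H\in\mathcal M$, let $\theta_H$ be a Gaussian vector with mean $-\operatorname{diag}H$ and covariance $H$. Put

$$\Phi(V,H)=\mathbb E\,\psi_V(\theta_H),\qquad z(V,H)=\mathbb E\,p_V(\theta_H)\in V.$$

The negative mean makes $\Phi$ decrease when $H$ grows, as well as when $V$ shrinks.

**Proposition 3.1** *Let $V_0\supset\dots\supset V_N$ be nonempty closed convex subsets of $\Delta$, and let $H_0\preceq\dots\preceq H_{N+1}$ belong to $\mathcal M$. Then the points $z_n=z(V_n,H_n)$ satisfy*

$$\sum_{n=1}^N\|z_n-z_{n-1}\|_{H_{n+1}}\le\Theta:=\bigl(2\sqrt{\log N}+21\bigr)(1+\log D).$$

*Proof* Consider one transition from $(V,H)$ to $(V',H')$, with $V'\subset V$ and $H\preceq H'$. Let $z,z'$ be the corresponding points, and put

$$\eta=\Phi(V,H)-\Phi(V',H'),\qquad\delta=\operatorname{diag}(H'-H),\qquad r=2\sqrt{\log N}.$$

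We prove three estimates:

(i) $\langle\delta,z\rangle\le3\eta$;

(ii) $\|\sqrt{z'}-\sqrt z\|_2^2\le3\eta$;

(iii) $\|z'-z\|_H\le(r+1)\eta+2/N$.

Let $\theta$ and $\chi$ be independent copies of $\theta_H$ and $\theta_{H'-H}$. Then $\theta+\chi$ has the law of $\theta_{H'}$.

(i) Lemma 2.3, (2.2) and the inequality $\log x\le x-1$ give

$$\psi_V(\theta+\chi)\le\psi_V(\theta)+\sum_ip_V(\theta)_i(e^{\chi_i}-1).$$

Since $\mathbb Ee^{\chi_i}=e^{-\delta_i/2}\le1-\delta_i/3$, we obtain

$$G(\theta):=\psi_V(\theta)-\mathbb E_\chi\psi_{V'}(\theta+\chi)\ge\tfrac13\langle\delta,p_V(\theta)\rangle\ge0. \tag{3.2}$$

As $\mathbb EG=\eta$, this proves (i).

(ii) Put $\bar z=z(V,H')$ and $\eta'=\Phi(V,H)-\Phi(V,H')\in[0,\eta]$. By (i) with $V'=V$, we have $\langle\delta,z\rangle\le3\eta'$. Apply Lemma 2.3 at $\theta+\chi$, first with $u=p_V(\theta)$ and then with $u=p_{V'}(\theta+\chi)$. Taking expectations and using joint convexity yields

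$$\operatorname{KL}(z\|\bar z)\le-\eta'+\langle\delta,z\rangle\le2\eta',\qquad \operatorname{KL}(z'\|\bar z)\le\eta-\eta'.$$

By (2.2), $\|\sqrt{z'}-\sqrt z\|_2\le\sqrt{2\eta'}+\sqrt{\eta-\eta'}\le\sqrt{3\eta}$.

(iii) Write $\theta=H^{1/2}\zeta-\operatorname{diag}H$ with $\zeta$ standard Gaussian, and regard $G$ as a function of $\zeta$. Its gradient is

$$H^{1/2}\bigl(p_V(\theta)-\mathbb E_\chi p_{V'}(\theta+\chi)\bigr).$$

This has norm at most $2$, because $\|u\|_H\le1$ on $\Delta$. The Gaussian Poincaré inequality and integration by parts give

$$\mathbb EG^2\le\eta^2+4,\qquad H^{1/2}(z-z')=\mathbb E[\zeta G].$$

For a unit vector $w$, the nonnegativity in (3.2) implies

$$\mathbb E[\langle w,\zeta\rangle G]\le r\eta+\bigl(\mathbb E(\zeta_1-r)_+^2\bigr)^{1/2}(\eta+2)\le r\eta+e^{-r^2/4}(\eta+2).$$

Since $e^{-r^2/4}=1/N$, (iii) follows.

Next, for $M\in\mathcal M$ and $z,z'\in\Delta$,

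$$\|z'-z\|_M\le\sum_i\sqrt{M_{ii}}\,|z_i'-z_i|\le2\|\sqrt{z'}-\sqrt z\|_2^2+\langle\operatorname{diag}M,z\rangle. \tag{3.3}$$

Here we used $|z_i'-z_i|\le\beta_i^2+2\sqrt{z_i}\,|\beta_i|$ with $\beta_i=\sqrt{z_i'}-\sqrt{z_i}$.

Set $V_{N+1}=V_N$ and $v_n=z_n-z_{n-1}$, and let $\eta_n$ be the decrease of $\Phi$ from index $n-1$ to index $n$. Use (3.3) with $z=z_{n-1}$ for $M=H_n-H_{n-1}$, and with $z=z_n$ for $M=H_{n+1}-H_n$. Together with (i)–(iii), this gives

$$\begin{aligned}\|v_n\|_{H_{n+1}}&\le\|v_n\|_{H_{n-1}}+\|v_n\|_{H_n-H_{n-1}}+\|v_n\|_{H_{n+1}-H_n}\\&\le(r+16)\eta_n+3\eta_{n+1}+2/N.\end{aligned}$$

Finally, $\langle\theta,u\rangle\le\psi_V(\theta)\le\log\sum_ie^{\theta_i}$ for $u\in V$. Hence $-1\le\Phi\le\log D$ and $\sum_n\eta_n\le1+\log D$. Summing over $n$ completes the proof. □

The matrix $H_{n+1}$ may be chosen after the increment $v_n$ has been seen. We use this freedom to make one sequence of matrices detect movement in all directions.

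**Proposition 3.2** *Let $\Theta>0$ and $L=\lfloor\log_2D\rfloor+1$. There is a rule that reads vectors $v_1,v_2,\ldots\in\mathbb R^D$ and produces $H_1\preceq H_2\preceq\cdots$ in $\mathcal M$, with $H_{n+1}$ depending only on $v_1,\dots,v_n$, such that*

$$\sum_{n=1}^N\|v_n\|_{H_{n+1}}\le\Theta\quad\Longrightarrow\quad\max_{\|\xi\|_\infty\le1}\sum_{n=1}^N|\langle\xi,v_n\rangle|\le13L^{7/2}\Theta.$$

*Proof* Define

$$\phi(\mu)=\sum_{j=0}^{L-1}\frac{2^j}{\mu+4^j}.$$

For $0\le\mu\le D$, the term with $4^j\le\mu+1<4^{j+1}$ shows that

$$\phi(\mu)^{-1}\le3\sqrt{\mu+1}. \tag{3.4}$$

*Step 1: A continuous curve of matrices.* Put $v(s)=v_n$ for $n-1\le s<n$, and set

$$\Lambda=9L^{3/2}\Theta,\qquad\beta_k=\frac{D\,2^{-k-1}}{\Lambda}.$$

At each time $s$, every coordinate has a level in $\{0,\dots,L\}$. Initially all levels are zero. Let $J_k=J_k(s)$ be the set of coordinates at level $k$.

For each $k<L$ we keep a $D\times D$ matrix $M_k(s)$, starting from $M_k(0)=0$. Let $B_k$ be its principal submatrix on $J_k$, and let

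$$w_k=\phi(B_k)^{-1}v_{J_k},\qquad\frac{dM_k}{ds}=\beta_k\frac{w_kw_k^T}{\|w_k\|_2}. \tag{3.5}$$

Quotients by $\|w_k\|_2$ are read as zero when $w_k=0$. As soon as $(M_k)_{ii}$ reaches one, coordinate $i$ moves from level $k$ to level $k+1$.

There are at most $LD$ moves. Between moves and integer times, the right side of (3.5) is a smooth function of $M_k$, and $M_k$ stays in the compact set $\mathcal M$. So the process is well defined for all $s$. The $i$th row and column of $M_k$ vanish until $i$ enters level $k$.

*Step 2: The matrices $H_n$.* List the coordinates that have left level $k$ in order of departure, breaking ties by index. A *block* of level $k$ is the set of coordinates in positions $q2^j+1,\dots,(q+1)2^j$ of this list, for integers $q,j\ge0$, once all these positions are filled. Since $D<2^L$, each coordinate lies in at most $L$ blocks of level $k$. By binary expansion, the current list is a disjoint union of at most $L$ blocks.

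Define $H(s)$ by

$$3L^2\|x\|_{H(s)}^2=\|x\|_2^2+\sum_{k<L}\Bigl(\|x\|_{M_k}^2+\sum_{T\text{ a block of level }k}\|x_T\|_{M_k}^2\Bigr).$$

This matrix is nondecreasing in $s$. It belongs to $\mathcal M$, since $1+L(L+1)\le3L^2$. We set $H_{n+1}=H(n)$.

*Step 3: The levels halve in size.* Assume that $\sum_{n\le N}\|v_n\|_{H_{n+1}}\le\Theta$. Coordinates that have not entered level $k$ do not affect $\|\cdot\|_{M_k}$. Split those that have left it into at most $L$ blocks $T$. Then (3.4) and the Cauchy–Schwarz inequality give

$$\|w_k\|_2\le3\Bigl(\|v\|_2+\|v\|_{M_k}+\sum_T\|v_T\|_{M_k}\Bigr)\le9L^{3/2}\|v\|_{H(s)}.$$

Consequently,

$$\int_0^N\|w_k\|_2\,ds\le\Lambda,\qquad\operatorname{tr}M_k(N)\le\beta_k\Lambda=D2^{-k-1}. \tag{3.6}$$

Each coordinate that leaves level $k$ contributes one to this trace. Hence at most $D2^{-k}$ coordinates visit level $k$ by time $N$, and none reaches level $L$. In particular,

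$$v=\sum_{k<L}v_{J_k}=\sum_{k<L}\sum_{j<L}2^j(B_k+4^jI)^{-1}w_k. \tag{3.7}$$

*Step 4: A resolvent estimate.* Fix $\xi$ with $\|\xi\|_\infty\le1$, and fix $j,k<L$. Consider the nonnegative quantity

$$q(s)=\langle\xi_{J_k},(B_k+4^jI)^{-1}\xi_{J_k}\rangle=\max_{\operatorname{supp}x\subset J_k}\bigl\{2\langle\xi,x\rangle-\|x\|_{M_k}^2-4^j\|x\|_2^2\bigr\}.$$

When a coordinate leaves $J_k$, this maximum does not increase. When a coordinate $i$ enters, its row of $M_k$ is zero, so $q$ increases by $4^{-j}\xi_i^2$. Thus the initial value and all upward jumps of $q$ add up to at most $4^{-j}D2^{-k}$.

Between moves,

$$q'(s)=-\beta_k\frac{\langle\xi,(B_k+4^jI)^{-1}w_k\rangle^2}{\|w_k\|_2}.$$

It follows that

$$\int_0^N\frac{\langle\xi,2^j(B_k+4^jI)^{-1}w_k\rangle^2}{\|w_k\|_2}\,ds\le\frac{D2^{-k}}{\beta_k}=2\Lambda.$$

By (3.6) and the Cauchy–Schwarz inequality,

$$\int_0^N\bigl|\langle\xi,2^j(B_k+4^jI)^{-1}w_k\rangle\bigr|\,ds\le\sqrt2\,\Lambda.$$

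Summing the $L^2$ terms of (3.7), we get $\sum_n|\langle\xi,v_n\rangle|\le\sqrt2L^2\Lambda\le13L^{7/2}\Theta$. □

**Theorem 3.3** *Let $K\subset\mathbb R^d$ be an admissible ball and let $N\ge1$. There is a deterministic rule that, given nonempty closed convex sets $K\supset K_0\supset\dots\supset K_N$, selects $z_n\in K_n$ depending only on $K_0,\dots,K_n$, so that*

$$\max_{\epsilon\in\{\pm1\}^N}\Bigl\|\sum_{n=1}^N\epsilon_n(z_n-z_{n-1})\Bigr\|_K\le U_N:=C\log^{9/2}(2d)\log^{1/2}(2N). \tag{3.8}$$

*In particular, simultaneously for all seminorms $\nu$,*

$$\sum_{n=1}^N\nu(z_n-z_{n-1})\le U_N\,\pi_N(\nu). \tag{3.9}$$

*Proof* Take $E$ from Lemma 2.4 and put $D=2d'$. The map $\Pi(u',u'')=u'-u''$, where $u',u''\in\mathbb R^{d'}$, sends $\Delta$ onto the unit $\ell_1$ ball. Hence the sets $V_n=\{u\in\Delta:\Pi u\in EK_n\}$ are nonempty, closed, convex and nested.

Take $\Theta$ from Proposition 3.1. Define recursively $u_n=z(V_n,H_n)$, where $H_0=H_1$ and the matrices are produced by Proposition 3.2 from the increments $v_n=u_n-u_{n-1}$. This is well defined, since $H_n$ depends only on $u_0,\dots,u_{n-1}$. Let $z_n\in K_n$ be the point with $Ez_n=\Pi u_n$.

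Proposition 3.1 supplies the hypothesis of Proposition 3.2. Therefore

$$\Bigl\|\sum_n\epsilon_n(z_n-z_{n-1})\Bigr\|_K\le2\Bigl\|\sum_n\epsilon_nv_n\Bigr\|_1\le26L^{7/2}\Theta.$$

This proves (3.8), and (3.9) follows from Definition 2.1. □

We take the constant in (3.8) large enough that $U_N\ge1$.

**Remark 3.4** Theorem 3.3 fails for $\ell_p$ balls with $p>2$. Let $W$ be a $d\times d$ Hadamard matrix, and put $\tau=d^{1/2-1/p}/\sqrt{2\log(8d)}$. By Lemma 2.7 with $Y=W^T/d$, there are at least $d/2$ rows of $W$ that take every pattern of values $\pm\tau$ on the unit $\ell_p$ ball. Prescribe these values one at a time, each with sign opposite to its value at the current point. Every increment then has $\ell_1$ norm at least $\tau$. So some coordinate has total variation at least $\tau/2$, and some signed sum has norm at least $\tau/2$.

We now describe the algorithm. It keeps a point $y\in K$ and a lower bound $\underline F\le F^*$. We call $F(y)-\underline F$ the *gap*. Initially, $y$ minimizes $f(0)+\langle f'(0),\cdot\rangle+g$ on $K$, and $\underline F$ is the minimum value.

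The algorithm then performs rounds $j=0,1,\dots$ of lengths $N_j=\lceil4(9/8)^j\rceil$. At the start of round $j$, put

$$y_0=y,\qquad K_0=K,\qquad\alpha=4/N_j,\qquad\lambda=\tfrac12\bigl(F(y)+\underline F\bigr).$$

The anchors $z_n\in K_n$ are selected by Theorem 3.3 with horizon $N_j$. For $n=0,\dots,N_j-1$, compute

$$\begin{aligned}x_n&=\alpha z_n+(1-\alpha)y_n,\\K_{n+1}&=\{u\in K_n:\ f(x_n)+\langle f'(x_n),u-x_n\rangle+g(u)\le\lambda\},\\y_n'&=\alpha z_{n+1}+(1-\alpha)y_n,\end{aligned}\tag{3.10}$$

and let $y_{n+1}$ be whichever of $y_n,y_n'$ has the smaller value of $F$, keeping $y_n$ in a tie.

If some $K_{n+1}$ is empty, then $F^*>\lambda$, and the round ends at once with $(y,\underline F)=(y_n,\lambda)$. Otherwise it ends with $y=y_{N_j}$ and the same lower bound.

The initialization and each step use at most two oracle calls. For $N\ge2$, let $\hat x_N$ be the point $y$ after the last round completed within $N$ calls, or the initial point if there is no such round. The algorithm uses neither $\nu$ nor $\kappa$.

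**Theorem 3.5** *Let $K$ be an admissible ball. For every seminorm $\nu$ and every $\kappa\in[1,2]$ such that $f\in\mathcal F(\nu,\kappa)$, and for all $N\ge2$,*

$$F(\hat x_N)-F^*\le C\,\frac{\bigl(U_N\,\pi_N(\nu)\bigr)^\kappa}{N^{2\kappa-1}}. \tag{3.11}$$

*Proof* Put $B=(U_N\pi_N(\nu))^\kappa$. Let $\omega_j$ be the gap after round $j$. The initial gap satisfies $\omega_{-1}\le\nu(y)^\kappa\le B$.

Consider a round completed within $N$ calls. If it ends with an empty set, then $\omega_j\le\omega_{j-1}/2$.

Otherwise $N_j\le N$. Since $y_n'-x_n=\alpha(z_{n+1}-z_n)$ and $z_{n+1}\in K_{n+1}$, convexity and Definition 2.2 give

$$F(y_n')\le\alpha\lambda+(1-\alpha)F(y_n)+\alpha^\kappa\nu(z_{n+1}-z_n)^\kappa.$$

By (3.9), at least half of the steps satisfy $\nu(z_{n+1}-z_n)\le2U_N\pi_N(\nu)/N_j$. In those steps the last term is at most $\alpha\varepsilon$, where $\varepsilon=16BN_j^{1-2\kappa}$. Thus $(F(y_n)-\lambda-\varepsilon)_+$ never increases, and in at least $N_j/2$ steps it is multiplied by at most $1-\alpha$. It follows that

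$$F(y_{N_j})-\lambda\le\tfrac12e^{-2}\omega_{j-1}+\varepsilon.$$

Put $q=(8/9)^{2\kappa-1}>7/10$. In both cases we have shown that

$$\omega_j\le\tfrac35\omega_{j-1}+16Bq^j.$$

By induction, $\omega_j\le112Bq^j$. If $j\ge-1$ is the last completed round, then $N\le2+2\sum_{i=0}^{j+1}N_i\le C(9/8)^j$. This proves (3.11). □

To compare (3.11) with the best possible rate, we show that a large summing norm forces a hard optimization problem.

**Proposition 3.6** *Suppose that $\pi_N(\nu)>0$. There are $k\in\{1,\dots,N\}$, vectors $\xi_1,\dots,\xi_k$ with $|\langle\xi_i,\cdot\rangle|\le\nu$, and a number*

$$\tau\ge\frac{c\,\pi_N(\nu)}{k\log^3(2N)}$$

*such that for every $\epsilon\in\{\pm1\}^k$ some $x\in K$ satisfies $\langle\xi_i,x\rangle=\tau\epsilon_i$ for all $i$.*

*Proof* Put $L=1+\log N$, so that $\sum_{i\le N}1/i\le L$. Take extremal vectors $v_1,\dots,v_N$ in Definition 2.1, ordered by decreasing seminorm. For some $n\le N$,

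$$\delta:=\nu(v_n)\ge\frac{\pi_N(\nu)}{nL}.$$

For $i\le n$, choose $\xi_i$ with $|\langle\xi_i,\cdot\rangle|\le\nu$ and $\langle\xi_i,v_i\rangle=\nu(v_i)$. The $n\times n$ matrix $G_{il}=\langle\xi_i,v_l\rangle$ has diagonal entries at least $\delta$.

We rescale the columns of $G$. Over diagonal matrices $Z$ with positive entries $\zeta_1,\dots,\zeta_n$, minimize

$$\operatorname{tr}\bigl[(GZ^2G^T)^{1/2}\bigr]+\frac12\sum_i\zeta_i^{-2}.$$

The first term is the nuclear norm of $GZ$, so it is at least $\operatorname{tr}(GZ)\ge\delta\sum_i\zeta_i$. Hence a minimizer exists. The first term is also smooth in $Z$, because $GZ^2G^T$ is positive definite on the fixed range of $G$.

At a minimizer, take a singular value decomposition $GZ=\sum_i\sigma_iu_iw_i^T$ with $\sigma_1\ge\sigma_2\ge\cdots>0$, and put $R=\sum_i\sigma_iw_iw_i^T$. The derivative of the first term with respect to $\log\zeta_i$ is $R_{ii}$. Thus $R_{ii}=\zeta_i^{-2}$. By Hölder's inequality,

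$$n^3\le\Bigl(\sum_i\zeta_i\Bigr)^2\sum_i\zeta_i^{-2}\le\delta^{-2}(\operatorname{tr}R)^3.$$

Therefore $\sum_i\sigma_i\ge n\delta^{2/3}$, and some $j$ satisfies $\sigma_j\ge n\delta^{2/3}/(jL)$.

Define

$$P=\sum_{i\le j}u_iu_i^T,\qquad X=Z\sum_{i\le j}\sigma_i^{-1}w_iu_i^T.$$

Then $GX=P$ and $XX^T\preceq\sigma_j^{-3}ZRZ$. Since $ZRZ$ has unit diagonal, the rows of $X$ have norm at most $\sigma_j^{-3/2}$.

Take $T$ from Lemma 2.6. Let $P_{\cdot T}$ consist of the columns of $P$ indexed by $T$, and put $Y=XP_{\cdot T}P_{TT}^{-1}$. The rows of $GY$ indexed by $T$ form the identity matrix. Moreover,

$$\|P_{\cdot T}P_{TT}^{-1}\|_2^2=\|P_{TT}^{-1}\|_2\le4n/j,$$

so the rows of $Y$ have norm at most

$$2\sqrt{n/j}\;\sigma_j^{-3/2}\le\frac{2L^{3/2}j}{n\delta}\le r:=\frac{2L^{5/2}j}{\pi_N(\nu)}.$$

Put $\tau=1/(r\sqrt{2\log(8n)})$. Lemma 2.7 gives $k\ge j/14$ indices in $T$ on which every sign pattern extends to some $\epsilon\in\{\pm1\}^T$ with $\|\tau Y\epsilon\|_\infty\le1$. By convexity, $x=\sum_{l\le n}(\tau Y\epsilon)_lv_l$ belongs to $K$. It satisfies $\langle\xi_i,x\rangle=\tau\epsilon_i$ for $i\in T$. Renumbering the $k$ indices completes the proof. □

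**Theorem 3.7** *Let $K\subset\mathbb R^d$ be an admissible ball. For every seminorm $\nu$, every $\kappa\in[1,2]$, every $f\in\mathcal F(\nu,\kappa)$ and all $N\ge2$,*

$$F(\hat x_N)-F^*\le C\log^9(2d)\log^8(2N)\max_{1\le k\le N}\Bigl(\frac kN\Bigr)^{2\kappa-1}\mathcal R_k(\nu,\kappa).$$

*In particular, if $\mathcal R_k(\nu,\kappa)\le Bk^{-s}$ for all $k\le N$, where $0\le s\le2\kappa-1$, then*

$$F(\hat x_N)-F^*\le C\log^9(2d)\log^8(2N)\,BN^{-s}.$$

*Proof* By Theorem 3.5 we may assume that $\pi_N(\nu)>0$. Take $k$, $\xi_i$ and $\tau$ from Proposition 3.6. We use a resisting oracle with local smoothing, as in [20].

Put $\eta=\tau/(4k)$ and $r=1+1/\log(3k)$. For $y\in\mathbb R^k$, define

$$\Psi(y)=\max\Bigl\{\langle u,y\rangle-\frac\eta2\|u\|_r^2:\ u\ge0,\ \sum_iu_i=1\Bigr\}.$$

Then $\max_iy_i-\eta/2\le\Psi(y)\le\max_iy_i$, and $\nabla\Psi(y)$ is the maximizer. The partial derivatives of $\frac12\|u\|_r^2$ lie in $[0,1]$ on the simplex. Hence the maximizer vanishes at every coordinate $i$ with $y_i<\max_ly_l-\eta$.

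The function $\frac12\|\cdot\|_r^2$ is $(r-1)$-strongly convex for $\|\cdot\|_r$, and $\|\cdot\|_r\ge e^{-1}\|\cdot\|_1$. So, for the maximum norm, $\Psi$ is $1$-Lipschitz and has an $(e^2\log(3k)/\eta)$-Lipschitz gradient. Consequently,

$$\begin{aligned}\Psi(y+w)-\Psi(y)-\langle\nabla\Psi(y),w\rangle&\le\min\Bigl\{2\|w\|_\infty,\ \frac{4\log(3k)}\eta\|w\|_\infty^2\Bigr\}\\&\le\beta^{-1}\|w\|_\infty^\kappa,\end{aligned}$$

where $\beta=\frac14(\eta/\log(3k))^{\kappa-1}$.

Consider a deterministic method with queries $x_1,\dots,x_{k-1}$ and output $x_k$. When $x_n$ is presented, choose an index $i_n$ that maximizes $|\langle\xi_i,x_n\rangle|$ among the unused indices. Choose a sign $\epsilon_n$ with $\epsilon_n\langle\xi_{i_n},x_n\rangle\ge0$. At the end, set

$$f_0(x)=\beta\,\Psi\Bigl(\bigl(\epsilon_n\langle\xi_{i_n},x\rangle-2\eta(n-1)\bigr)_{n=1}^k\Bigr).$$

This function belongs to $\mathcal F(\nu,\kappa)$. At $x_n$, every entry after the $n$th is at least $2\eta$ below the $n$th entry. Thus $f_0(x_n)$ and $\nabla f_0(x_n)$ are determined by the first $n$ choices, and the construction is consistent.

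We have $f_0(x_k)\ge-2\beta\eta k=-\beta\tau/2$. On the other hand, Proposition 3.6 gives $\min_Kf_0\le-\beta\tau$. Hence $\mathcal R_k(\nu,\kappa)\ge\beta\tau/2$, and

$$k^{2\kappa-1}\mathcal R_k(\nu,\kappa)\ge\frac{c\,(k\tau)^\kappa}{\log^{\kappa-1}(3k)}\ge\frac{c\,\pi_N(\nu)^\kappa}{\log^7(2N)}.$$

Substituting this in (3.11) and using $U_N^\kappa\le U_N^2$ proves the theorem. □

For $\kappa=1$, the proof also shows that ordinary fat-shattering determines the oracle complexity on admissible balls. This holds up to logarithms in $d$ and $N$, for polynomial rates no faster than $1/N$. It gives a partial answer to a question of Sridharan discussed in [27], where the general upper bound uses sequential fat-shattering.

Finally, we recover the selection property of (1.3). Let $h:\mathbb R^d\to\mathbb R^d$ be a contraction for $\|\cdot\|_2$ with coefficient $\rho<1$. Start from $x^1\in K$. For $j\ge1$, let $x^{j+1}$ be the output of the algorithm with $2^j$ calls when $g$ is replaced by

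$$g+\frac{\mu_j}2\|\cdot-h(x^j)\|_2^2,\qquad\mu_j=j^28^{-j}. \tag{3.12}$$

Thus $x^{j+1}$ is obtained with fewer than $2^{j+1}$ calls in total.

**Theorem 3.8** *Let $K$ be an admissible ball and let $f\in\mathcal F(\nu,2)$ for some seminorm $\nu$. Then $x^j$ converges in norm to the unique $x^*\in S$ such that*

$$\langle(I-h)x^*,x-x^*\rangle\ge0,\qquad x\in S. \tag{3.13}$$

*Moreover, with $N=2^j$ and $r_h=\max_{u\in K}\|x^*-h(u)\|_2$,*

$$F(x^{j+1})-F^*\le C\,\frac{U_N^2\pi_N(\nu)^2+r_h^2\log^2(2N)}{N^3}. \tag{3.14}$$

*Proof* Inequality (3.13) says that $x^*=P_Sh(x^*)$. It has a unique solution, because $P_Sh$ is a contraction.

Let $\varepsilon_j$ be the right side of (3.11) for $\kappa=2$ and $N=2^j$. This bound does not depend on $g$. Comparing $x^{j+1}$ with $x^*$ in the regularized problem gives (3.14).

By (2.1) and (3.8), $\varepsilon_j=O(j8^{-j})$. Hence $\varepsilon_j/\mu_j\to0$.

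Let $T_ju$ be the minimizer of $F+\frac{\mu_j}2\|\cdot-u\|_2^2$ on $K$. The map $T_j$ is a proximal operator, so it is nonexpansive. Comparison with $P_Su$ gives

$$\|T_ju-u\|_2\le\|P_Su-u\|_2,\qquad F(T_ju)\to F^*.$$

Thus every cluster point of $T_ju$ equals $P_Su$. In particular, $T_jh(x^*)\to x^*$.

By strong convexity, $\|x^{j+1}-T_jh(x^j)\|_2\le\sqrt{2\varepsilon_j/\mu_j}$. Therefore

$$\|x^{j+1}-x^*\|_2\le\rho\|x^j-x^*\|_2+\sqrt{2\varepsilon_j/\mu_j}+\|T_jh(x^*)-x^*\|_2.$$

The last two terms tend to zero, and so $x^j\to x^*$. □

## 4 An application to the lasso and $Q$-lasso

Let $f(x)=\frac12\|(I-P_Q)Ax\|_2^2$, where $Q=\{b\}$ for the lasso. The gradient of $\frac12\operatorname{dist}(\cdot,Q)^2$ is the nonexpansive map $I-P_Q$, so (1.4) holds. Thus $f\in\mathcal F(\nu,2)$ with $\nu(v)=\|Av\|_2/\sqrt2$.

Put $a=\max_i\|Ae_i\|_2$. For $K=\{x:\|x\|_1\le t\}$, Lemma 2.5 gives

$$\pi_N(\nu)\le\sqrt2\,at\qquad\text{for all }N.$$

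Theorems 3.5 and 3.8, with $g=0$, now yield the following result.

**Theorem 4.1** *For the lasso (1.1), algorithm (3.10) uses at most $N$ evaluations of $f$ and $\nabla f$, and no other information on $A$ or $b$, to find a feasible point with*

$$F(\hat x_N)-F^*\le C\log^9(2d)\log(2N)\,\frac{a^2t^2}{N^3},\qquad N\ge2. \tag{4.1}$$

*The sequence defined by (3.12) converges to the solution satisfying (3.13), and it obeys (3.14) with $\pi_N(\nu)\le\sqrt2\,at$.*

For the $Q$-lasso we take $g=\gamma\|\cdot\|_1$. Comparison with the origin shows that every solution satisfies

$$\|x\|_1\le t:=\frac{f(0)}\gamma=\frac{\operatorname{dist}(0,Q)^2}{2\gamma}.$$

If $0\in Q$, the origin is the only solution. Otherwise $t>0$, and restricting (1.2) to this ball does not change its solution set.

**Theorem 4.2** *Let $Q$ be nonempty, closed and convex, with $0\notin Q$. Then the conclusions of Theorem 4.1 hold for the $Q$-lasso (1.2), with $t=\operatorname{dist}(0,Q)^2/(2\gamma)$.*

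**Remark 4.3** In high dimension, the exponent in (4.1) cannot be improved by a deterministic method. This follows from Nemirovsky's classical argument [21]. Let $m=d=k=2N+2$, and put

$$Bx=\frac a2\bigl(x_1/\sqrt k,\ x_2-x_1,\ \dots,\ x_k-x_{k-1}\bigr),\qquad A=BW^T,\qquad b=\frac tkB\mathbf 1,$$

where $W$ is orthogonal. Then $\|A\|_2\le a$, and $\frac tkW\mathbf 1$ is feasible with zero residual.

If $x$ lies in the span of the first $j$ columns of $W$, then $f(x)$ and $\nabla f(x)$ depend only on the first $j+1$ columns. Choosing two columns for each query and one for the output, we make the output orthogonal to the last column. Its residual $r$ then satisfies $\sqrt k\,r_1+r_2+\dots+r_k=-at/(2k)$. Hence its error is at least $a^2t^2/(16k^3)$.

**Example** Theorem 3.5 has further direct consequences.

(i) The bound (4.1) uses only convexity and (1.4). It therefore holds on an $\ell_1$ ball for every $f=\varphi(A\,\cdot)$ with $\varphi$ convex and $\nabla\varphi$ nonexpansive. This includes logistic regression.

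(ii) Let $K$ be the Euclidean ball of radius $t$, and let $f$ be convex and satisfy (1.4). For vectors as in Definition 2.1 and a standard Gaussian $\zeta$,

$$\sum_n\|Av_n\|_2=\sqrt{\pi/2}\;\mathbb E\sum_n|\langle A^T\zeta,v_n\rangle|\le\sqrt{\pi/2}\;t\,\sqrt{\operatorname{tr}(A^TA)}.$$

So the error is at most $CU_N^2t^2\operatorname{tr}(A^TA)/N^3$, without knowledge of $A$.

(iii) Let $K$ be the unit $\ell_p$ ball and $\nu=\|\cdot\|_q$, where $1\le p\le\min\{q,2\}$. Put $\vartheta=1/p-(1/q-1/2)_+$. The Bennett–Carl inequality [28, 29] states that the inclusion $\ell_p\to\ell_q$ is $(1/\vartheta,1)$-summing. By Hölder's inequality, $\pi_N(\nu)=O(N^{1-\vartheta})$. The error is therefore $N^{1-\kappa(1+\vartheta)}$ up to logarithms. These are the exponents of [10, 11], now attained by a method that does not depend on $q$.

## 5 Conclusion

1. In the ball of any finite-dimensional subspace of $L_1$, points can be selected online from nested convex sets so that all signed sums of the increments are polylogarithmically bounded. This fails for $\ell_p$ balls with $p>2$.

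2. On each such ball, one algorithm matches the deterministic minimax rates of all seminorms at once, up to factors polylogarithmic in $d$ and $N$. The comparison covers polynomial rates up to $N^{1-2\kappa}$, which is $N^{-3}$ in the smooth case. We do not claim adaptation to faster rates.

3. For the lasso and the $Q$-lasso, the error is $a^2t^2/N^3$ up to logarithms, where $a$ is the largest column norm. The viscosity version keeps the exponent and converges to the solution of the variational inequality in [4].

4. All bounds count oracle calls. The anchors involve Gaussian integrals and a matrix differential equation, and we have not analyzed the cost of computing them.
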